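\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{cond}{Condition}
\newtheorem{asum}{Assumption}
\newtheorem{rema}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tmad}{\tau_{\mathrm{mad}}}

\title{A short stability proof for dynamic self-triggered control\\
of nonlinear systems with small delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic self-triggered control (STC) schedules the next sample of a
plant from its current state and a memory of earlier samples.
\citet{ha22} proved that one such mechanism is asymptotically
stabilizing on an explicit region of attraction. They assume local
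dissipation inequalities, finite sampling horizons and delays no longer
than the shortest sampling interval. This paper gives a simpler,
self-contained proof of their theorem, with the same mechanism, region
and hypotheses (after restoring a square missing from several printed
formulas). The proof uses one function of the closed-loop state that
never increases and shrinks by a fixed factor at every sample. This
removes both the analysis of a moving-window recursion and the separate
estimate between samples.
\end{abstract}

\noindent\emph{Keywords:} Self-triggered control, networked control
systems, transmission delays, Lyapunov methods

\section{Introduction}
In self-triggered control (STC), the controller of a networked system
decides at each sample how long it will wait for the next one. The
dynamic STC mechanism of \citet{ha21a} bases this decision on a moving
average of past values of a Lyapunov function. That function may then
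grow from one sample to the next, which permits long sampling intervals
but complicates the analysis. Disturbances and other memory dynamics are
treated in \citet{ha21b}. Transmission delays are included in
\citet{ha22}, using the hybrid model of \citet{heemels}.

The main result of \citet{ha22}, their Theorem~1, asserts asymptotic
stability with an explicit region of attraction and a minimum sampling
interval. Their proof, the only one known to us, has four stages. It
derives a conditional growth bound on one sampling interval. It turns
this into a recursion over a window of sampled values. It obtains a
decay bound at the sampling instants by referring to the proof in
\citet{ha21a}. Finally, a further growth estimate extends that bound to
the times between samples.

In this paper, we prove the same theorem by an ordinary monotone
Lyapunov argument. We multiply each hybrid Lyapunov function in advance
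by the growth that it may undergo before the next sample, and take the
minimum over the usable parameter sets. The result $Y$ does not increase
between samples, and the trigger rule is simply an upper bound on $Y$
after a sample. One lower bound on $Y$ then does three jobs: it gives
the decrease at the next sample, it keeps the plant in the region where
the hypotheses hold, and it bounds the state at all times. A weighted
maximum $Z$ of $Y$ and the memory contracts at every sample.

The ingredients have precedents. The Riccati weights and the completion
of a square come from \citet{carnevale} and \citet{heemels}. We repeat
that computation, which is also used by \citet{ha22}. Exponential timer
factors are common in hybrid systems \citep{goebel}. For systems without
delays, \citet[(18)]{ha21b} already read the trigger rule as a bound on
the whole sampling interval. The moving-average mechanism there
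discounts its stored values, whereas the one studied here does not.
Geometrically weighted maxima are a known way to pass from Razumikhin to
Krasovskii functions for delay difference equations
\citep[see][]{gielen}. Our contribution is the construction of $Y$ and
$Z$ from these ideas and the resulting proof. No stability result from
these works is used.

Section~\ref{sec_setup} recalls the model, and Section~\ref{sec_lyap}
states the hypotheses and introduces $Y$. Section~\ref{sec_main}
contains the mechanism and the theorem. Section~\ref{sec_example}
examines the hypotheses on an example, and Section~\ref{sec_conc}
concludes. The proofs are in the appendix.

\subsection*{Notation and definitions}
We write $|\cdot|$ for the Euclidean norm and use the standard
comparison classes $\mathcal{K}_\infty$ and $\mathcal{KL}$. We write
$\beta\in\mathcal{KLL}$ if $\beta(\cdot,r,\cdot)$ and
$\beta(\cdot,\cdot,r)$ lie in $\mathcal{KL}$ for every $r\ge0$.
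Solutions of hybrid systems are understood as in \citet{goebel}, with
time $t$ and jump count $j$. A solution is maximal if it cannot be
extended, and $t$-complete if $t$ is unbounded on its domain. A
superscript $+$ marks the value after a jump.

\section{Setup}\label{sec_setup}
We use the model of \citet{ha22}. A plant $\dot x=f_p(x,\hat u)$ with
$x\in\RR^{n_x}$ receives the input $\hat u=g_c(x+e)$, where $x+e$ is the
most recent sample to have arrived. The functions $f_p$ and $g_c$ are
continuous, and hence so is $f(x,e):=f_p(x,g_c(x+e))$. Each sample is
delayed by at most $\tmad>0$.

The closed loop $\mathcal{H}_{\mathrm{STC}}$ has the state
$\xi=(x,e,s,\eta,\tau,\tau_{\max},\ell)$. Here $s\in\RR^{n_x}$ is a
storage variable, $\eta\in\RR^{m-1}$ with an integer $m\ge1$ is the
memory, $\tau$ is the time since the last sample, and $\tau_{\max}$ is
the scheduled sampling interval. The flag $\ell\in\{0,1\}$ equals $1$
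while a sample is in transit. On the set
\[
 C:=\{\ell=0,\ 0\le\tau\le\tau_{\max}\}\cup\{\ell=1,\ 0\le\tau\le\tmad\}
\]
the system may flow according to
\[
 \dot x=f(x,e),\qquad \dot e=-f(x,e),\qquad \dot\tau=1 .
\]
If $\ell=1$ and $0\le\tau\le\tmad$, it may make an \emph{update jump}
\[
 e^+=s+e,\qquad s^+=-(s+e),\qquad \ell^+=0 .
\]
If $\ell=0$ and $\tau=\tau_{\max}$, it may make a \emph{sampling jump}
\[
 s^+=-e,\qquad \eta^+=S(\eta,x,e),\qquad \tau^+=0,\qquad
 \tau_{\max}^+=\Gamma(x,e,\eta),\qquad \ell^+=1 .
\]
Components that are not listed do not change. The maps $S$ and $\Gamma$
are given in Section~\ref{sec_main}. The initial state is
\begin{equation}\label{eq_init}
 \xi(0,0)=\big(x_0,\,-x_0,\,x_0,\,\eta^0,\,0,\,
 \Gamma(x_0,-x_0,\eta^0),\,1\big),\qquad \eta^0\in\RR^{m-1}.
\end{equation}
The two kinds of jump alternate, beginning with an update. If $t_j$ is
the time of the $j$th jump and $t_0=0$, the sampling instants are the
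$t_k$ with $k$ even. Put $z:=(x,e,s,\eta)$.

\begin{defi}\label{def_stab}
The set $\{z=0\}$ is \emph{asymptotically stable with region of
attraction} $\mathcal{R}$ if, for some $\beta\in\mathcal{KLL}$, every
maximal solution starting from \eqref{eq_init} with $x_0\in\mathcal{R}$
is $t$-complete and obeys $|z(t,j)|\le\beta(|z(0,0)|,t,j)$ on its
domain.
\end{defi}

\section{A hybrid Lyapunov function for all parameter sets}
\label{sec_lyap}
Fix $c>0$ and a continuous function $V:\RR^{n_x}\to\RR_{\ge0}$ with
$V(0)=0$. The sets
\[
 \X:=\{x: V(x)<c\},\qquad \E:=\{a-b: a,b\in\X\}
\]
are open and contain $0$. The following is Condition~1 of \citet{ha22}
for parameter sets $p=1,\dots,n_p$ that share $V$, $W$ and $\lambda$, as
in their Section~4. Our $V,W,c$ are their $\tilde V,\tilde W,c_\X$.

\begin{cond}\label{cond_lyap}
The function $V$ is locally Lipschitz on $\X$. There are locally
Lipschitz functions $W(\ell,\cdot,\cdot):\E\times\E\to\RR_{\ge0}$ for
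$\ell\in\{0,1\}$, a number $\lambda\in[0,1)$ and functions
$\underline\beta_V,\overline\beta_V,\underline\beta_W,\overline\beta_W
\in\mathcal{K}_\infty$ such that
\begin{gather}
 \underline\beta_V(|x|)\le V(x)\le\overline\beta_V(|x|),\qquad
 \underline\beta_W(|(e,s)|)\le W(\ell,e,s)\le\overline\beta_W(|(e,s)|),
 \label{eq_bounds}\\
 W(1,e,-e)\le\lambda W(0,e,s),\label{eq_Wsample}\\
 W(0,s+e,-s-e)\le W(1,e,s)\quad\text{if } s+e\in\E,\label{eq_Wupdate}
\end{gather}
for all $x\in\X$ and $e,s\in\E$. For each $p$ and $\ell$, there are
constants $\epsilon_p,L_{\ell,p}\in\RR$, $\gamma_{\ell,p}>0$ and a
continuous function $H_{\ell,p}:\X\times\E\to\RR_{\ge0}$ such that
\begin{align}
 \langle\nabla_eW(\ell,e,s),-f(x,e)\rangle
 &\le L_{\ell,p}W(\ell,e,s)+H_{\ell,p}(x,e),\label{eq_Wflow}\\
 \langle\nabla V(x),f(x,e)\rangle
 &\le-\epsilon_pV(x)-H_{\ell,p}^2(x,e)+\gamma_{\ell,p}^2W^2(\ell,e,s).
 \label{eq_Vflow}
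\end{align}
Inequality \eqref{eq_Wflow} is required for all $x\in\X$, $s\in\E$ and
almost all $e\in\E$, and \eqref{eq_Vflow} for all $e,s\in\E$ and almost
all $x\in\X$.
\end{cond}

By \eqref{eq_bounds}, $\X$ is bounded. Taking $e\ne0$ in
\eqref{eq_bounds} and \eqref{eq_Wsample} shows that $\lambda>0$.

Each parameter set also specifies initial values for two weights
$w_{0,p}$ and $w_{1,p}$, which solve
\begin{equation}\label{eq_riccati}
 \dot w_{\ell,p}=-(2L_{\ell,p}+\epsilon_p)w_{\ell,p}
 -w_{\ell,p}^2-\gamma_{\ell,p}^2 .
\end{equation}
In the notation of \citet{ha22},
$w_{\ell,p}=\gamma_{\ell,p}\phi_{\ell,p}$. Put $c_U:=w_{1,1}(0)$.

\begin{defi}\label{def_T}
The horizon $T_p$ is the largest real number $T\ge\tmad$ such that
\begin{equation}\label{eq_T}
 w_{1,p}\ge w_{0,p}>0\ \text{ on }[0,\tmad],\qquad
 w_{0,p}\ge\lambda^2c_U\ \text{ on }[0,T].
\end{equation}
If no $T\ge\tmad$ satisfies \eqref{eq_T}, then $T_p:=0$. We set
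$t_{\min}:=T_1$ and $t_{\max}:=\max_pT_p$.
\end{defi}

The next assumption is Assumption~2 of \citet{ha22}. It implies $c_U>0$.

\begin{asum}\label{asum_one}
The first parameter set satisfies $\epsilon_1>0$ and $T_1\ge\tmad$.
\end{asum}

\begin{rema}\label{rem_reading}
Two points in \citet{ha22} need interpretation. First, their
Proposition~1 defines the Lyapunov function with $W^2$, but the square
is missing from their version of \eqref{eq_Vflow} and from later
formulas for that function. We restore it throughout, in agreement with
\citet{heemels}. Second, they define each horizon as a maximum, and
their proof uses $t_{\max}<\infty$. We likewise take all $T_p$ to be
finite. Section~\ref{sec_example} shows that the theorem is false
without the square in \eqref{eq_Vflow}, and also false if infinite
horizons are admitted.
\end{rema}

We work on the set
\[
 \Omega:=\{\xi\in C:\ x,\ x+e,\ x+e+s\in\X,\ \
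 t_{\min}\le\tau_{\max}\le t_{\max}\}.
\]
On $\Omega$ we have $e,s\in\E$, so Condition~\ref{cond_lyap} applies.
Assumption~\ref{asum_one} gives $\tau\le\tau_{\max}$ there. Let
$\delta_p:=\max\{\epsilon_1-\epsilon_p,0\}$ and define on $\Omega$
\begin{equation}\label{eq_Y}
 Y:=\min_{p:\ T_p\ge\tau_{\max}}Y_p,\qquad
 Y_p:=\exp(\epsilon_p\tau+\delta_p\tau_{\max})
 \big(V(x)+w_{\ell,p}(\tau)W^2(\ell,e,s)\big).
\end{equation}
The index set is nonempty because $\tau_{\max}\le t_{\max}$.

\begin{prop}\label{prop_Y}
Let Condition~\ref{cond_lyap} and Assumption~\ref{asum_one} hold, with
finite horizons. Then
\begin{equation}\label{eq_key}
 V(x)+\lambda^2c_UW^2(\ell,e,s)\le\exp(-\epsilon_1\tau)\,Y
 \qquad\text{on }\Omega,
\end{equation}
and $Y$ does not increase along flows or update jumps within $\Omega$.
\end{prop}
\noindent\emph{Proof.} See Appendix~\ref{app_a}.

\section{Stability of dynamic STC with small delays}\label{sec_main}

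\subsection{The mechanism}
At a sample, the mechanism of \citet{ha22} computes
\[
 A_p:=V(x)+w_{1,p}(0)W^2(1,e,-e),\qquad
 K:=\min\Big\{c,\ \frac{\eta_1+\dots+\eta_{m-1}+A_1}{m}\Big\}.
\]
For $p\ge2$, let $h_p$ be the largest $h\in[0,T_p]$ with
\begin{equation}\label{eq_test}
 \exp(\delta_ph)\,A_p\le K,
\end{equation}
and let $h_p:=0$ if there is none. Then
\begin{equation}\label{eq_mech}
 \Gamma(x,e,\eta):=\max\{T_1,h_2,\dots,h_{n_p}\},\qquad
 S(\eta,x,e):=(\eta_2,\dots,\eta_{m-1},A_1).
\end{equation}
For $m=1$ there is no memory to update. This $\Gamma$ is the output of
their Algorithm~1. Indeed, $h_p=0$ if $K<A_p$. Otherwise
$h_p=\min\{T_p,\delta_p^{-1}\log(K/A_p)\}$, read as $T_p$ when
$\delta_p=0$ or $A_p=0$.

\subsection{The Lyapunov function and the stability result}
The left side of \eqref{eq_test} is the value of $Y_p$ just after a
sample that schedules the interval $h$. This is the reason for the
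exponent in \eqref{eq_Y}. To account for the memory, we put
\[
 \rho:=\exp(-\epsilon_1t_{\min}/m)\in(0,1),\qquad
 Z:=\max\Big\{Y,\ \frac{|\eta_1|}{\rho},\ \dots,\
 \frac{|\eta_{m-1}|}{\rho^{m-1}}\Big\}.
\]
The following is Theorem~1 of \citet{ha22}, with the estimate
\eqref{eq_decay} added.

\begin{theo}\label{theo_stab}
Let Condition~\ref{cond_lyap} and Assumption~\ref{asum_one} hold, with
finite horizons, and let $\Gamma$ and $S$ be given by \eqref{eq_mech}.
Then $\{z=0\}$ is asymptotically stable for $\mathcal{H}_{\mathrm{STC}}$
with region of attraction
\[
 \mathcal{R}:=\{x\in\X: V(x)+c_UW^2(1,-x,x)<c\}.
\]
Every maximal solution from \eqref{eq_init} with $x_0\in\mathcal{R}$
satisfies $t_{k+2}-t_k\ge t_{\min}$ for all even $k$, remains in
$\Omega$, and obeys
\begin{equation}\label{eq_decay}
 Z(\xi(t,j))\le\rho^{\lfloor j/2\rfloor}Z(\xi(0,0)).
\end{equation}
\end{theo}
\noindent\emph{Proof.} See Appendix~\ref{app_b}.

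\begin{rema}
The proof applies unchanged to every initial state with $\tau=0$,
$\ell=1$, $s=-e$ and $\tau_{\max}=\Gamma(x,e,\eta)$ for which
$x,x+e\in\X$ and $A_1\le c$. Compare Remark~2 of \citet{ha22}.
\end{rema}

\begin{rema}
The only property of $K$ that the proof uses is
$K\le\min\{c,\max\{\eta_1,\dots,\eta_{m-1},A_1\}\}$. The theorem
therefore remains true if the average in $K$ is replaced by a weighted
average, a median or the maximum.
\end{rema}

\section{Example}\label{sec_example}
This section illustrates the hypotheses and justifies
Remark~\ref{rem_reading}. It is not needed for the proofs. Consider the
scalar plant $\dot x=\hat u$ with $g_c(x)=-x$, so that $f(x,e)=-(x+e)$.
Take $\tmad=1/8$, $\lambda=1/2$, $V(x)=x^2$, $L_{\ell,p}=0$,
$H_{\ell,p}=|x+e|$ and, following \citet{heemels},
\[
 W(0,e,s)=\max\{|e|,|e+s|\},\qquad W(1,e,s)=\max\{|e|/2,|e+s|\}.
\]
Then \eqref{eq_bounds}--\eqref{eq_Wflow} hold, and
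\begin{equation}\label{eq_example}
 \langle\nabla V(x),f(x,e)\rangle=-x^2-(x+e)^2+e^2 .
\end{equation}
As $e^2\le4W^2$, inequality \eqref{eq_Vflow} holds with
$\gamma_{\ell,p}=2$ for all $\epsilon_p\le1$ and $c>0$. Choose
$w_{\ell,p}(0)=4$. Then $T_p$ is the time that the solution of
$\dot w=-(w^2+\epsilon_pw+4)$ needs to fall from $4$ to $1$. For
$n_p=2$, $\epsilon_1=1$ and $\epsilon_2=-3$, we get
$1/8\le T_1<T_2<\infty$. Theorem~\ref{theo_stab} thus applies, with
$\mathcal{R}=\{x:2x^2<c\}$.

For $\epsilon_2=-5$, however, $w_{\ell,2}\equiv4$. Suppose that we
admitted $T_2=\infty$, and take $m=2$ and $\eta^0=c$. For
$x_0\in\mathcal{R}\setminus\{0\}$, the first sampling interval would be
at least $\frac16\log(c/(4x_0^2))$, which is unbounded as $x_0\to0$.
Since $\eta=c$ throughout that interval, no bound as in
Definition~\ref{def_stab} could hold.

Finally, suppose that \eqref{eq_Vflow} had $W$ in place of $W^2$. By
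\eqref{eq_example}, it would hold for small $c$ with $n_p=1$ and
$\epsilon_1=\gamma_{\ell,1}=1/12$. Starting from $w_{\ell,1}(0)=1/12$,
the weights fall to $\lambda^2c_U=1/48$ at a speed between $1/144$ and
$1/48$, so $3\le T_1\le9$. The solution with zero delays satisfies
$x(t_{2n},2n)=(1-T_1)^nx_0$, which diverges for every $x_0\ne0$.

\section{Conclusion}\label{sec_conc}
The mechanism of \citet{ha22} was designed around a function that
decreases only on average. Under the hypotheses of
Theorem~\ref{theo_stab}, its closed loop also has an explicit monotone
Lyapunov function, and stability follows by checking the flow and the
two kinds of jump. We have not examined whether a similar function
exists for the perturbed systems of \citet{ha21b}.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop_Y}}\label{app_a}
Flows and updates leave $\tau_{\max}$ unchanged, and hence also the
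index set in \eqref{eq_Y}. It thus suffices to prove the claims for each
$Y_p$ with $T_p\ge\tau_{\max}$.

For such $p$, \eqref{eq_T} gives $w_{\ell,p}(\tau)\ge\lambda^2c_U>0$ on
$\Omega$, for both values of $\ell$. Also
$\epsilon_p\tau+\delta_p\tau_{\max}\ge(\epsilon_p+\delta_p)\tau
\ge\epsilon_1\tau$. This proves \eqref{eq_key}.

An update changes only two quantities in $Y_p$, namely $W$ and its
weight. Neither increases, by \eqref{eq_Wupdate} and \eqref{eq_T}.

Along a flow, $Y_p$ is locally Lipschitz in $t$, and \eqref{eq_Wflow}
and \eqref{eq_Vflow} bound $\dot W$ and $\dot V$ for almost all
$t$.\footnote{The exceptional null sets in Condition~\ref{cond_lyap} are
harmless, by the following standard argument. Let $\psi$ be Lipschitz
near $y$, with $\langle\nabla\psi,v\rangle\le r$ almost everywhere for
continuous $v$ and $r$. For any $\theta>0$, we have
$\langle\nabla\psi(\cdot),v(y)\rangle\le r(y)+\theta$ almost everywhere
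near $y$. Integration along almost every line parallel to $v(y)$ and
continuity of $\psi$ give $\psi(y+hv(y))-\psi(y)\le h(r(y)+\theta)$ for
small $h>0$. As $\psi$ is Lipschitz, its upper right derivative along
any curve passing through $y$ with velocity $v(y)$ is at most $r(y)$.
Apply this to $V$ with $(e,s)$ frozen, and to $W(\ell,\cdot,s)$ with $x$
frozen.}
Dropping indices on the right and using \eqref{eq_riccati}, we find
\begin{align*}
 \exp(-\epsilon_p\tau-\delta_p\tau_{\max})\,\dot Y_p
 &=(\dot V+\epsilon V)+2wW\dot W+(\dot w+\epsilon w)W^2\\
 &\le(\gamma^2W^2-H^2)+2wW(LW+H)-(2Lw+w^2+\gamma^2)W^2\\
 &=-(H-wW)^2 .
\end{align*}
Hence $Y_p$ does not increase.\qed

\subsection{Proof of Theorem~\ref{theo_stab}}\label{app_b}
The triple $(x,a,b):=(x,\,x+e,\,x+e+s)$ starts at $(x_0,0,x_0)$. It
becomes $(x,a,x)$ at a sample and $(x,b,x)$ at an update, and only its
first entry moves during flows. Also $t_{\min}\le\Gamma\le t_{\max}$ and
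$\tmad\le t_{\min}$. So a solution starts in $\Omega$, and it can leave
$\Omega$ only if $x$ flows out of $\X$.

\medskip\noindent\emph{Sampling jumps.}
Consider a sampling jump from $\Omega$. Since
$\tau=\tau_{\max}\ge t_{\min}$, \eqref{eq_Wsample} and \eqref{eq_key}
give
\[
 A_1\le V(x)+\lambda^2c_UW^2(0,e,s)\le\rho^mY .
\]
Either $\Gamma=T_1$, and then $Y^+\le Y_1^+=A_1$, or
$\Gamma=h_p\le T_p$ satisfies \eqref{eq_test} for some $p$, and then
$Y^+\le Y_p^+\le K$. Thus
\begin{equation}\label{eq_reset}
 Y^+\le\max\{A_1,K\}.
\end{equation}
Write $\eta_m:=A_1$, so that $|\eta_i|\le\rho^iZ$ for $i=1,\dots,m$.
Then $Y^+\le\max_{i\le m}\eta_i\le\rho Z$, and
$|\eta_i^+|=|\eta_{i+1}|\le\rho^i\cdot\rho Z$ for $i<m$. Together with
$A_1\le Y$ and $K\le c$, this yields
\begin{equation}\label{eq_jump}
 Z^+\le\rho Z,\qquad Y^+\le\max\{Y,c\}.
\end{equation}
The argument for \eqref{eq_reset} also shows that $Y\le\max\{A_1,K\}$ at
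the initial state \eqref{eq_init}.

\medskip\noindent\emph{Invariance and completeness.}
Since $x_0\in\mathcal{R}$, we have $Y\le c$ initially. By
Proposition~\ref{prop_Y} and \eqref{eq_jump}, this persists while the
solution is in $\Omega$. A first exit from $\Omega$ would be reached by
flowing, hence with $\tau>0$. There, \eqref{eq_key} and continuity would
give $V(x)\le\exp(-\epsilon_1\tau)c<c$, contradicting $x\notin\X$. So
the solution stays in $\Omega$.

On $\Omega$, the function $f$ is bounded and each flow lasts at most
$t_{\max}$. A maximal solution with finitely many jumps would therefore
have a last point, which lies in $\Omega$. From there it could jump,
unless $\ell=0$ and $\tau<\tau_{\max}$, in which case it could flow by
Peano's existence theorem. So every maximal solution jumps infinitely
often. Its sampling intervals are values of $\Gamma$, so they lie in
$[t_{\min},t_{\max}]$, and the solution is $t$-complete.

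\medskip\noindent\emph{Decay.}
Between samples, $\eta$ is constant, so $Z$ does not increase by
Proposition~\ref{prop_Y}. Up to the hybrid time $(t,j)$ there are
$n=\lfloor j/2\rfloor$ sampling jumps, so \eqref{eq_jump} gives
\eqref{eq_decay}. Define the $\mathcal{K}_\infty$ functions
\[
 \alpha_1(r):=\underline\beta_V^{-1}(r)
 +\underline\beta_W^{-1}\Big(\sqrt{r/(\lambda^2c_U)}\Big)+mr,\qquad
 \alpha_2(r):=\overline\beta_V(r)+c_U\overline\beta_W(r)^2+r .
\]
By \eqref{eq_bounds} and \eqref{eq_key}, $|z|\le\alpha_1(Z)$ on
$\Omega$. At the initial state,
$Z\le\rho^{1-m}\max\{A_1,|\eta|\}\le\rho^{1-m}\alpha_2(|z|)$. Finally,
$t+j\le(n+1)(t_{\max}+2)$. Hence \eqref{eq_decay} implies
\[
 |z(t,j)|\le\alpha_1\Big(\rho^{\frac{t+j}{t_{\max}+2}-m}\,
 \alpha_2\big(|z(0,0)|\big)\Big),
\]
which is the required $\mathcal{KLL}$ bound.\qed

\end{document}
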